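# The Link Complexity of Action-Dependent Policies for Multi-Agent Linear Quadratic Regulation

Claude

*Autonomous unpublished manuscript*

## Abstract

An action-dependent policy (ADP) lets each agent feed back some states and some inputs already chosen by other agents. Liu, Jing and Wang showed that a static linear ADP can reproduce a generic centralized LQR gain. Their degree condition requires at least $N^2$ links among $N$ agents, and they left open how the suboptimality gap depends on the graphs.

We study this question for plants with local inputs that are coupled over a graph $\mathcal G$, counting links regardless of their length. Exact optimality needs $N^2$ links for almost every plant on every connected graph. A relative gap $\epsilon$, however, needs only $O(N+nk\,\sigma(\mathcal G)\log^2N)$ links, with action gains bounded by one. Here $n$ is the state dimension of an agent, $\sigma(\mathcal G)$ is a separator measure equal to $N$ on trees, and $k$ is the degree of a rational function that nearly annihilates the optimal closed loop. For example, $k$ is polylogarithmic in the conditioning and in $1/\epsilon$ when $A$ is symmetric and $B=R=I$.

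We also prove worst-case lower bounds, using plants with $n=4$, $k\le3$ and unrestricted conditioning. On every connected graph, ADPs with bounded action gains need $\sigma(\mathcal G)/3$ links, and state feedback needs all $N^2$. On planar graphs, removing the bound on the action gains lowers the worst-case count from $N^{3/2}$ to $N^{4/3}$. Both orders are tight up to logarithmic factors.

## 1 Introduction

The optimal linear quadratic regulator (LQR) of a network is usually dense, even when the network is sparse. The standard remedy is to discard the gains between distant agents. This works when the optimal gain decays quickly in space [3, 4]. The guarantees deteriorate in long formations and diffusive networks, whose slow modes extend over the whole system.

Liu, Jing and Wang [1] proposed another remedy. In an *action-dependent policy* (ADP), agent $i$ reads the states of a set $\mathcal S_i$ of agents and the current inputs of a set $\mathcal A_i$ of agents that act before it. Suppose there are $N$ agents, each with $n$ states and $m\le n$ inputs. They proved that almost every gain is representable exactly when their *complementary sparsity condition II* holds:

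$$m|\mathcal A_i|+n|\mathcal S_i|\ge nN\quad\text{for all } i. \tag{1}$$

Under (1), each agent receives at least as many numbers as the global state contains, so no communication is saved. When (1) fails, the size of the suboptimality gap is left open in [1, Section 5.3]. This leads to the question of the present paper:

*Can action dependencies make near-optimal control cheap in communication, and which property of the network determines the cost?*

### 1.1 Main contributions

All results concern static linear policies, with states and actions observed exactly and without delay. The input matrix and the input weight are block diagonal.

- **No savings at exact optimality:** Sparse plants have few parameters, so their optimal gains might escape condition (1). We show that they do not. On every connected graph, (1) is necessary and sufficient for a zero gap for almost every plant (Theorem 1).

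- **Large savings near optimality:** For a positive gap, an agent needs enough actions to account for the *boundary* of the set it senses, whereas (1) counts everything outside that set. This gives ADPs with $O(N+nk\,\sigma(\mathcal G)\log^2N)$ links, logarithmic depth and action gains at most one (Theorem 2). The settling order $k$ is bounded in Proposition 2. For a formation problem on any tree, $O(N\log^4N)$ links reach an accuracy for which state feedback needs all $N^2$ (Example 1).

- **Matching lower bounds:** With bounded action gains, the factor $\sigma(\mathcal G)$ is necessary on every graph, in the worst case over plants (Theorem 3). For a well-conditioned star network, the best gap with $d\le N/12$ links per agent is exponential in $d$, up to logarithmic factors in the exponent (Theorem 5).

- **Unbounded gains as a resource:** In [1], diverging action gains obstruct the convergence of gradient flows. We show that they also save a polynomial factor in communication. On planar graphs, with fixed dimensions and settling order, they reduce the sharp worst-case exponent from $3/2$ to $4/3$ (Theorem 4 and Corollary 1).

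### 1.2 Related work

- **Action dependencies:** Ding, Tang and Jing [2] derive sparse action dependency graphs from a coordination graph. They assume finite action sets and full state observation, so sensing has no cost there. Adlercreutz and Pates [5] and Hansson and Löfberg [6] find exact sparse factorizations of the optimal gain for transportation problems on trees without input penalty. The factorization in [5] uses neighbors' inputs and is the closest precedent for our upper bound. Theorem 1 shows that exact sparse ADPs are exceptional in our setting.

- **Spatial decay:** Shin et al. [3] and Zhou and Matias [4] obtain near-optimal local controllers under uniform stabilizability, uniform detectability and subexponential graph growth. For uniformly conditioned plants on lattices, their link counts are better than ours. Our bound has no growth assumption, and for well-damped plants it depends only polylogarithmically on the conditioning.

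- **Rank-structured matrices:** Off-diagonal blocks of Riccati solutions are known to have low numerical rank under spectral assumptions [7, 8]. Lemma 1 is a version of this principle that controls all cuts at once and bounds the closed-loop cost. It uses a rational iteration in the spirit of [9]. We also borrow skeleton rows from fast direct solvers [10] and the maximal-volume principle from [11]. Fast solvers pass auxiliary variables between nodes, whereas in an ADP every computed signal that is transmitted must also be applied to the plant.

- **Signaling and lower-bound tools:** Hiding a message in a small perturbation of an input goes back to Bismut [12] and to Sandell and Athans [13]. Our lower bounds use the relation between generic rank and disjoint paths [14], and the large-component argument familiar from treewidth [15]. Counting parameters on a small generic submatrix is an idea from matrix rigidity [16].

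### 1.3 Organization and notation

**Organization:** Section 2 sets up the problem. Sections 3 and 4 treat exact and approximate optimality. Section 5 gives the lower bounds and the planar result, and Section 6 concludes. Proofs are in the appendices.

**Notation:** The agents form the set $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and $C^c=\mathcal V\setminus C$. The submatrix $M[U,T]$ has the rows belonging to $U$ and the columns belonging to $T$. The norms $\|M\|$, $\|M\|_2$ and $\|M\|_{\max}$ are the Frobenius norm, the spectral norm and the largest absolute entry. For $P\succ0$, let $\|M\|_P=\|P^{1/2}MP^{-1/2}\|_2$. We write $\mathcal G[W]$ for an induced subgraph and $\Delta_{\mathcal G}$ for the Laplacian. Implied constants are absolute unless stated otherwise.

## 2 Preliminaries and problem formulation

### 2.1 Multi-agent LQR over a coupling graph

Let $\mathcal G$ be an undirected graph on $\mathcal V$. A *plant on $\mathcal G$* is a problem

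$$\min\ \mathbb E\sum_{t\ge0}\big(x(t)^\top Qx(t)+u(t)^\top Ru(t)\big),\qquad x(t+1)=Ax(t)+Bu(t),$$

with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $m\le n$ and $\Sigma=\mathbb E[x(0)x(0)^\top]$. As in [1], $B$ and $R$ are block diagonal, $Q,R,\Sigma\succ0$, and $(A,B)$ is stabilizable. In addition, $A_{ij}=Q_{ij}=0$ whenever $i\ne j$ are not adjacent in $\mathcal G$.

A stabilizing feedback $u=-\tilde Kx$ has a cost matrix $X(\tilde K)$ and cost $J_0(\tilde K)=\operatorname{Tr}(X(\tilde K)\Sigma)$. Other gains have infinite cost. Let $P$ be the stabilizing Riccati solution, $\tilde K_*$ the optimal gain and $J_*$ the optimal cost. With $F=A-B\tilde K_*$ and $G=BR^{-1}B^\top$, we have

$$A=(I+GP)F,\qquad P=Q+A^\top PF. \tag{2}$$

Completion of squares gives

$$J_0(\tilde K)-J_*\ge\lambda_{\min}(R)\,\lambda_{\min}(\Sigma)\,\|\tilde K-\tilde K_*\|^2. \tag{3}$$

### 2.2 Action-dependent policies and their links

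An *architecture* consists of sensing sets $\mathcal S_i\ni i$ and action sets $\mathcal A_i$. The action dependency graph (ADG), with edges $j\to i$ for $j\in\mathcal A_i$, must be acyclic. Its *depth* is the length of its longest path. The number of *links* is $\sum_i(|\mathcal S_i|+|\mathcal A_i|)$. Links need not be edges of $\mathcal G$.

An ADP on this architecture has the form

$$u_i=-\sum_{j\in\mathcal S_i}K_{ij}x_j+\sum_{j\in\mathcal A_i}L_{ij}u_j .$$

It induces the gain $\tilde K=(I-L)^{-1}K$. State feedback is the case $L=0$. Let $\mathcal M$ be the set of induced gains. Reading $K=(I-L)\tilde K$ row by row gives [1, Theorem 1]

$$\tilde K\in\mathcal M\iff\operatorname{rowspace}\tilde K[i,\mathcal S_i^c]\subseteq\operatorname{rowspace}\tilde K[\mathcal A_i,\mathcal S_i^c]\ \text{ for all } i. \tag{4}$$

The *gap* of the architecture is $\inf_{\tilde K\in\mathcal M}J_0(\tilde K)/J_*-1$.

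**Question:** *How many links are needed for a gap of at most $\epsilon$?*

## 3 Exact representation of the optimal policy

For a graph of bounded degree, the optimal gains form a family of dimension $O(n^2N)$ in a space of dimension $mnN^2$. A statement about almost every gain therefore says nothing about them when $N$ is large. The next theorem shows that they still behave generically.

**Theorem 1 (Exact optimality).** *Let $\mathcal G$ be connected. For Lebesgue-almost every plant on $\mathcal G$:*

1. *Every square submatrix of $\tilde K_*$ is nonsingular.*
2. *An architecture has zero gap if and only if it satisfies (1). In particular, a zero gap needs at least $N^2$ links.*

*Proof.* See Appendix A. ∎

## 4 Near-optimal policy synthesis

### 4.1 Separators and settling order

Our bound is the product of a quantity that depends on the graph and one that depends on the dynamics.

For disjoint $C,C'\subseteq\mathcal V$, let $\nu(C,C')$ be the least number of vertices that cover all edges between $C$ and $C'$. Write $\nu(C)=\nu(C,C^c)$.

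**Definition 1.** For $|W|\ge2$, let $s(W)$ be the minimum of $\nu(C,C')$ over partitions $W=C\sqcup C'$ with $|C|,|C'|\ge|W|/3$. The *separator mass* of $\mathcal G$ is

$$\sigma(\mathcal G)=\max\sum_p|W_p|\,s(W_p),$$

where the maximum is over families of disjoint sets $W_p\subseteq\mathcal V$ with $|W_p|\ge2$.

**Proposition 1.** *Connected graphs have $\sigma\ge N$, with equality for trees. Graphs of treewidth $t$ have $\sigma\le(t+1)N$. Planar graphs have $\sigma\le\sqrt8\,N^{3/2}$, and square grids have $\sigma\ge N^{3/2}/\sqrt3$.*

*Proof.* See Appendix B. ∎

Let $\kappa\ge1$ be the least number with $P\preceq\kappa Q$. A *real Blaschke product* of degree $k$ is a function

$$b(z)=\prod_{j=1}^k\frac{z-a_j}{1-\bar a_jz},\qquad |a_j|<1,$$

whose multiset of zeros is closed under conjugation.

**Definition 2.** For $\epsilon\ge0$, the *settling order* $k_\epsilon$ of a plant is the least degree of a real Blaschke product with $\kappa^2\|b(F)\|_P^2\le\epsilon/(1+\epsilon)$.

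The Cayley–Hamilton theorem shows that $k_\epsilon$ is finite. The choice $b(z)=z^k$ measures the ordinary settling time. In particular, $F^k=0$ implies $k_\epsilon\le k$ for all $\epsilon\ge0$. Choosing the zeros freely can reduce the degree exponentially.

**Proposition 2.** *Let $0<\epsilon\le1$.*

1. *Every plant has $k_\epsilon\le\lceil\kappa\log(2\kappa^2/\epsilon)\rceil$.*
2. *Suppose $F$ has an invertible eigenvector matrix $V$, and let $\chi$ be the spectral condition number of $P^{1/2}V$. Suppose each eigenvalue satisfies the damping condition $1-|\lambda|^2\ge\zeta|1-\lambda^2|$, where $\zeta>0$. Then*
$$k_\epsilon=O\big(\zeta^{-1}\log(2\kappa)\log(2\kappa\chi/\epsilon)\big).$$
3. *If $A$ is symmetric, then $k_\epsilon=O(\log\bar\kappa\,\log(\bar\kappa/\epsilon))$ in each of the following cases:*
   - *$B=R=I$ and $Q$ is arbitrary, with $\bar\kappa=2+(1+\|A\|_2^2)/\lambda_{\min}(Q)$;*
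   - *$Q=I$ and $B,R$ are arbitrary, with $\bar\kappa=\kappa(2+\|A\|_2^2+\|G\|_2)$.*

*Proof.* See Appendix B. ∎

### 4.2 Hierarchies of leaders

We first replace $\tilde K_*$ by a gain that has low rank across every small cut.

**Lemma 1.** *Every plant on $\mathcal G$ has a stabilizing gain $\tilde K$ with $X(\tilde K)\preceq(1+\epsilon)P$ and*

$$\operatorname{rank}\tilde K[C,C^c]\le(3k_\epsilon+4)\,n\,\nu(C)\quad\text{for all } C\subseteq\mathcal V.$$

*Proof.* See Appendix C. ∎

A few rows of $\tilde K[C,C^c]$ thus determine all the others. We call the agents that own these rows the *leaders* of $C$. An agent that senses $C$ can subtract the contribution of $x_C$ from the leaders' actions. What remains is all it needs to know about the states outside $C$. Algorithm 1 applies this observation recursively.

**Algorithm 1 (Synthesis of an ADP from a gain $\tilde K$).**

1. Split $\mathcal V$ recursively, down to singletons, by partitions that attain $s(\cdot)$. Call the resulting sets *clusters*.
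2. Put $\Lambda_{\mathcal V}=\emptyset$. For every other cluster $C$, choose leaders $\Lambda_C\subseteq C$ such that $\tilde K[\Lambda_C,C^c]$ and $\tilde K[C,C^c]$ have the same row space.
3. For each agent $i$, descend through the clusters that contain $i$. Let $C_i$ be the last cluster before $i$ first becomes a leader, or $\{i\}$ if it never does. Set $\mathcal S_i=C_i$ and $\mathcal A_i=\Lambda_{C_i}$.
4. Solve $\tilde K[i,C_i^c]=\sum_{j\in\mathcal A_i}L_{ij}\tilde K[j,C_i^c]$ for $L$, and set $K=(I-L)\tilde K$.

**Theorem 2 (Near-optimality with few links).** *Let $\epsilon\ge0$, let $k\ge1$ be an integer, and put $h=\log_{3/2}N$ and*

$$E=N+6(3k+4)\,n\,h^2\,\sigma(\mathcal G).$$

1. *Every plant on $\mathcal G$ with $k_\epsilon\le k$ has a stabilizing ADP with at most $E$ links, depth at most $h$, $\|L\|_{\max}\le1$ and $X(\tilde K)\preceq(1+\epsilon)P$.*
2. *One architecture, depending only on $\mathcal G$, $n$ and $k$, has at most $E$ links, depth at most $h$, and gap at most $\epsilon$ for all these plants.*

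*Proof.* See Appendix D. ∎

**Remark 1.** Statement 1 bounds the cost from every initial state. It also bounds the optimal value of the regularized problem $\mathbf P_3$ of [1] on this architecture by $(1+\epsilon)J_*+\lambda m^2E/2$. Statement 2 allows the graphs to be fixed before the model is known, but gives no bound on $L$. Both statements bound the *average* in-degree, since the highest leaders sense the whole network.

**Example 1 (Formations on a tree).** Let $\mathcal G$ be any tree, for instance a path. Take $n=m=1$, $A=B=R=\Sigma=I$ and $Q=\Delta_{\mathcal G}+N^{-3}I$. For $\epsilon=N^{-7}$, Proposition 2 gives $k_\epsilon=O(\log^2N)$. Hence $O(N\log^4N)$ links suffice for an ADP.

To compare with state feedback, note that (2) gives $\tilde K_*=I-F$ and $F+F^{-1}=2I+Q$. The Stieltjes transform of the semicircle law then yields

$$F=\int_0^4(Q+tI)^{-1}\varpi(t)\,dt,\qquad\varpi(t)=\frac{\sqrt{t(4-t)}}{2\pi}. \tag{5}$$

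The integrand is entrywise nonnegative. The second eigenvalue of $\Delta_{\mathcal G}$ is at least $4/N^2$ [17]. For $t\le N^{-3}$, every entry of $(Q+tI)^{-1}$ is therefore at least $N^2/2-N^2/4$. Thus $F_{ij}=\Omega(N^{-5/2})$ for all $i,j$.

Since $J_*\le\operatorname{Tr}(Q+I)\le4N$, inequality (3) shows that a state feedback missing even one link has gap $\Omega(N^{-6})$. For large $N$, state feedback needs all $N^2$ links to reach the gap $\epsilon$. □

## 5 Lower bounds and the role of unbounded gains

### 5.1 Dependence on the coupling graph

The following bounds allow the architecture, including the order of the agents, to be designed with full knowledge of the plant.

**Theorem 3 (Lower bounds on every graph).** *Let $\mathcal G$ be connected and let $\gamma,\Gamma\ge1$. Each of the following statements holds for some plant on $\mathcal G$ with $n=4$, $m=1$ and $F^3=0$.*

1. *Every ADP with $\|L\|_{\max}\le\Gamma$ and cost at most $\gamma J_*$ has at least $\sigma(\mathcal G)/3$ sensing links.*
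2. *Every state feedback with cost at most $\gamma J_*$ has $N^2$ links.*

*Proof.* See Appendix E. ∎

For these same plants, Theorem 2 gives an exactly optimal ADP with $\|L\|_{\max}\le1$ and $O(\sigma(\mathcal G)\log^2N)$ links.

### 5.2 Unbounded action gains on planar networks

The bound $\Gamma$ cannot be removed from Theorem 3. Suppose the correct action of an agent can be predicted from a few other signals. That agent can add $\eta$ times a message to its input, and a receiver can recover the message with a gain of order $1/\eta$. The extra cost vanishes as $\eta\to0$. A vanishing signal paired with a diverging gain also produces the hole point of [1, Example 2]. Here it lets one region of the network relay information for all the others.

**Theorem 4 (Planar networks with unrestricted gains).**

1. *Every plant on a planar graph with $k_\epsilon\le k$ has an architecture with $O((nkN)^{4/3}\log N)$ links, depth $O(\log N)$ and gap at most $\epsilon$.*
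2. *Let $\mathcal G$ be the $2w\times2w$ grid with $w\ge3$, and let $\gamma\ge1$. There is a plant on $\mathcal G$ with $n=4$, $m=1$ and $F^3=0$ for which every ADP of cost at most $\gamma J_*$ has at least $N^{4/3}/60$ sensing links.*

*Proof.* See Appendix F. ∎

Proposition 1 and Theorems 2–4 combine as follows.

**Corollary 1.** *Fix $n=4$, $m=1$, $k\ge3$ and $\epsilon>0$. Consider the least number of links that achieves cost at most $(1+2\epsilon)J_*$, in the worst case over plants on $\mathcal G$ with $k_\epsilon\le k$. Up to constants depending on $k$ and powers of $\log N$, this number is:*

| Coupling graph | State feedback | ADP with $\lVert L\rVert_{\max}\le1$ | Unrestricted ADP |
|---|---|---|---|
| Any connected graph | $N^2$ | $\sigma(\mathcal G)$ | at most $\sigma(\mathcal G)$ |
| Any tree | $N^2$ | $N$ | $N$ |
| Square grid of even side | $N^2$ | $N^{3/2}$ | $N^{4/3}$ |

*No planar graph has larger orders than the grid.*

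**Remark 2.** The plants in Theorem 3 and Theorem 4(2) have one large cost weight, which depends on $\mathcal G$, $\gamma$ and, where relevant, $\Gamma$. We do not claim that it is polynomial in $N$. The matching upper bounds do not depend on this weight.

### 5.3 Dependence on the accuracy

Theorem 2 and Proposition 2 give a gap that decreases exponentially in the number of links per agent. This rate is nearly optimal even for a well-conditioned plant and unrestricted gains.

**Theorem 5 (Gap versus links).** *Let $\mathcal G$ be the star with center $1$. Take $n=m=1$, $A=B=R=\Sigma=I$ and $Q=\Delta_{\mathcal G}+\operatorname{diag}(1+\frac{i-1}N)$. Let $g(d)$ be the smallest gap of an architecture with at most $dN$ links. There are absolute constants $c_1,c_2,c_3>0$ such that, for integers $d$,*

$$g(d)\ge e^{-c_1d\log N}\ \text{ if } 1\le d\le N/12,\qquad g(d)\le e^{-c_2d/\log^2N}\ \text{ if } d\ge c_3\log^2N.$$

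*Proof.* See Appendix G. ∎

## 6 Conclusion

For almost every plant on a connected graph, action dependencies save no links at exact optimality. Near optimality, and for plants of small settling order, they reduce the cost to the separator mass of the coupling graph, up to logarithmic factors. This is worst-case optimal on every connected graph when the action gains are bounded. With unrestricted gains, the planar exponent drops to $4/3$.

The unrestricted problem on general graphs remains open. So do the effect of noise on the observed actions and the convergence of policy gradient methods on the architecture of Theorem 2(2).

# Appendix

## A Proof of Theorem 1

**Statement 1.** The plants on $\mathcal G$ form an open subset of a linear space. This set is connected: $(tA,B)$ is stabilizable for $0\le t\le1$, and the plants with $A=0$ form a convex set. By the implicit function theorem, $\tilde K_*$ is real analytic on it. It therefore suffices to find, for each minor, one plant at which that minor is nonzero.

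Take $B_i=[I_m\ \ 0]^\top$, $R=\tau I$ and a stable $A$. As $\tau\to\infty$,

$$\tau\tilde K_*\to B^\top P_0A,\qquad P_0=\sum_{t\ge0}(A^\top)^tQA^t .$$

The rows of $B^\top P_0A$ are rows of $P_0A$. So it is enough to make any prescribed minor of $P_0A$ nonzero. By continuity, we may use a semidefinite $Q$.

Join two of the $nN$ state coordinates if they belong to the same agent or to adjacent agents. Take a spanning tree of this graph, and number the coordinates so that the root is $1$ and parents precede children. Let $A_{vv}=a_v$ be distinct numbers in $(-1,1)$. Let $A_{wv}=1$ if $w$ is the parent of $v$, and let all other entries vanish. Take $Q=e_1e_1^\top$.

Let $\pi(v)$ be the path from the root to $v$, including both ends. Partial fractions give

$$e_1^\top(zI-A)^{-1}e_v=\prod_{w\in\pi(v)}\frac1{z-a_w}=\sum_{w\in\pi(v)}\frac{c_{vw}}{z-a_w},\qquad c_{vw}=\prod_{w'\in\pi(v)\setminus\{w\}}\frac1{a_w-a_{w'}}.$$

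Hence $(A^t)_{1v}=\sum_wc_{vw}a_w^t$, and

$$(P_0A)_{vv'}=\sum_{w\in\pi(v)}\ \sum_{w'\in\pi(v')}\frac{c_{vw}\,c_{v'w'}\,a_{w'}}{1-a_wa_{w'}}. \tag{6}$$

We show by induction on $|U|=|T|$ that $\det(P_0A)[U,T]$ is a nonzero rational function of $a$, for all sets $U,T$ of coordinates. The empty determinant is $1$. Let $v=\max U$ and $v'=\max T$, and view the determinant as a function of the single variable $a_{\max(v,v')}$.

Every term (6) in the submatrix has $w\le v$ and $w'\le v'$. So the denominator $1-a_va_{v'}$ occurs in exactly one term, which lies in the entry $(v,v')$. All other denominators are coprime to it. The cofactor of this entry does not involve $a_{\max(v,v')}$, and it is nonzero by induction. The determinant therefore has a pole, so it is nonzero.

**Statement 2.** If (1) holds, each $\tilde K_*[\mathcal A_i,\mathcal S_i^c]$ has full column rank. Then $\tilde K_*\in\mathcal M$ by (4).

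If (1) fails at $i$, then $\tilde K[\mathcal A_i\cup\{i\},\mathcal S_i^c]$ contains a minor of order $m|\mathcal A_i|+1$. By (4), this minor vanishes on the closure of $\mathcal M$. It is nonzero at $\tilde K_*$, so the gap is positive by (3).

Finally, (1) and $m\le n$ imply $|\mathcal A_i|+|\mathcal S_i|\ge N$ for every $i$. ∎

## B Proofs of Propositions 1 and 2

We use two elementary facts, here and later.

**Fact 1.** *If $Z\subseteq W$ and $|Z|<s(W)$, then $\mathcal G[W\setminus Z]$ has a component with more than $2|W|/3$ vertices.*

Suppose not, and divide $W$ into these components and the singletons of $Z$. If some piece has at least $|W|/3$ vertices, let $C$ be that piece. Otherwise, add pieces to $C$ until $|C|\ge|W|/3$. In both cases $|C|\le2|W|/3$, and $Z$ covers the edges between $C$ and $W\setminus C$. This contradicts $|Z|<s(W)$.

**Fact 2.** *Let $Z$ be a vertex set in a rectangular grid with more than $|Z|$ rows and more than $|Z|$ columns. The rows and columns that avoid $Z$ have a connected union, which misses at most $|Z|^2$ vertices.*

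Indeed, each such row meets each such column. A missed vertex has both its row and its column meeting $Z$.

**Proof of Proposition 1.** A connected graph has $s(\mathcal V)\ge1$, so $\sigma\ge N$.

In a forest on $W$, deleting one vertex leaves components of size at most $2|W|/3$. The same holds with $t+1$ vertices for treewidth $t$ [18], and with $\sqrt{8|W|}$ vertices for planar graphs [19]. Fact 1 bounds $s(W)$ by these numbers, which gives the upper bounds.

In a square grid, suppose $|Z|^2<N/3$. The connected set of Fact 2 meets both parts of any balanced partition, so $Z$ leaves a crossing edge uncovered. Thus $s(\mathcal V)\ge\sqrt{N/3}$. ∎

**Proof of Proposition 2.**

1) We have $F^\top PF\preceq P-Q\preceq(1-1/\kappa)P$. Take $b(z)=z^k$.

2) For an eigenvalue $\lambda$, put $\omega=(1-\lambda)/(1+\lambda)$. The damping condition says that $\operatorname{Re}\omega\ge\zeta|\omega|$. Since $|\lambda|^2\le1-1/\kappa$, we also have $1/(4\kappa)\le|\omega|\le4\kappa$.

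For $\alpha>0$, the Blaschke factor with zero $(1-\alpha)/(1+\alpha)$ takes the value $(\alpha-\omega)/(\alpha+\omega)$ at $\lambda$. If $|\omega|/\alpha\in[1/2,2]$, then

$$\Big|\frac{\alpha-\omega}{\alpha+\omega}\Big|^2\le1-\frac{4\zeta\alpha|\omega|}{(\alpha+|\omega|)^2}\le1-\frac{8\zeta}9 .$$

Let $b_0$ be the product of these factors over $\alpha=2^j$ with $|j|\le\log_2(4\kappa)$. Then $\|b_0(F)^l\|_P^2\le\chi^2(1-8\zeta/9)^l$. It suffices to take $l=O(\zeta^{-1}\log(2\kappa\chi/\epsilon))$.

3) Suppose $B=R=I$. By (2), $PF=A-F$ and $P=Q+A(A-F)$. Hence

$$A(I+F^2)=SF,\qquad S=I+Q+A^2.$$

This says that $\psi(F)=S^{-1}A$, where $\psi(z)=z/(1+z^2)$. The function $\psi$ is injective on the open unit disc and commutes with conjugation. So $F=\psi^{-1}(S^{-1}A)$ has real eigenvalues and an $S$-orthonormal eigenbasis.

The feedback $u=-Ax$ shows that $P\preceq Q+A^2$. Thus $Q\preceq P\preceq S\preceq\bar\kappa Q$. Part 2 applies with $\zeta=1$, $\kappa\le\bar\kappa$ and $\chi^2\le\bar\kappa$.

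Now suppose $Q=I$, and put $\hat F=PFP^{-1}$. By (2), $P^{-1}=I-A\hat F$ and $AP^{-1}=(P^{-1}+G)\hat F$. Hence $A(I+\hat F^2)=S\hat F$ with $S=I+G+A^2$. As above, $\hat F$ has real eigenvalues and an $S$-orthonormal eigenbasis $\hat V$. Part 2 applies with $V=P^{-1}\hat V$, $\zeta=1$ and $\chi^2\le\kappa\|S\|_2\le\bar\kappa$. ∎

## C Proof of Lemma 1

Let $b$ attain $k=k_\epsilon$, with zeros $a_1,\dots,a_k$. Put $a_{k+1}=0$, $\Phi=Fb(F)$ and $\delta=\epsilon/(1+\epsilon)$. The matrix $\Phi$ is real.

**Step 1: a sparse linear system.** Given $x$, consider complex unknowns $(x_j,p_j)$ for $0\le j\le k+1$. In this proof, the subscripts index steps. Impose $x_0=x$, $p_{k+1}=0$ and, for $1\le j\le k+1$,

$$x^+=Ax^--Gp^+,\qquad p^-=Qx^-+A^\top p^+. \tag{7}$$

Here $v^-=v_{j-1}+\bar a_jv_j$ and $v^+=v_j+a_jv_{j-1}$ for any sequence $v$. When all $a_j$ vanish, these are the usual finite-horizon optimality conditions.

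Let $\hat G=(I+GP)^{-1}G\succeq0$, and let $Y\succeq0$ solve $Y=\hat G+FYF^\top$. Change variables to $e_j=p_j-Px_j$ and $y_j=x_j+Ye_j$.

By (2), the first equation in (7) becomes $x^+=Fx^--\hat Ge^+$. Given this, the second becomes $e^-=F^\top e^+$. Thus (7) is equivalent to $y^+=Fy^-$ and $e^-=F^\top e^+$, that is,

$$(I-\bar a_jF)y_j=(F-a_jI)y_{j-1},\qquad(I-a_jF^\top)e_{j-1}=(F^\top-\bar a_jI)e_j .$$

All unknowns are determined by $y_0$ and $e_{k+1}$. Moreover, $y_{k+1}=\Phi y_0$ and $e_0=\Phi^\top e_{k+1}$. With $Z=P^{-1}-Y$, the boundary conditions read

$$y_0=x+Y\Phi^\top e_{k+1},\qquad(Z+\Phi Y\Phi^\top)e_{k+1}=-\Phi x. \tag{8}$$

**Step 2: solvability and accuracy.** Let $M=P+PGP$. Then $M^{-1}=P^{-1}-\hat G$, and (2) gives $F^\top MF=P-Q\preceq(1-1/\kappa)P$. Equivalently, $FP^{-1}F^\top\preceq(1-1/\kappa)M^{-1}$. Therefore

$$Z-FZF^\top=M^{-1}-FP^{-1}F^\top\succeq M^{-1}/\kappa .$$

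Since $F$ is stable, $Z\succeq M^{-1}/\kappa\succ0$. By (8), the system has a unique solution, and $p_0=\hat Px$ with

$$\hat P=P-\Phi^\top(Z+\Phi Y\Phi^\top)^{-1}\Phi .$$

It follows that

$$0\preceq P-\hat P\preceq\kappa\,\Phi^\top M\Phi\preceq\kappa\,b(F)^\top Pb(F)\preceq\kappa^2\|b(F)\|_P^2\,Q\preceq\delta Q .$$

In particular, $\hat P\succ0$.

**Step 3: the gain.** Define

$$\tilde K=(R+B^\top\hat PB)^{-1}B^\top\hat PA=R^{-1}B^\top(\hat P^{-1}+G)^{-1}A,$$

and let $\tilde F=A-B\tilde K$. This gain minimizes the one-step cost with terminal weight $\hat P$. Hence

$$Q+\tilde K^\top R\tilde K+\tilde F^\top\hat P\tilde F\preceq Q+\tilde K_*^\top R\tilde K_*+F^\top\hat PF\preceq P\preceq\hat P+\delta Q .$$

So $(1-\delta)(Q+\tilde K^\top R\tilde K)+\tilde F^\top\hat P\tilde F\preceq\hat P$. As in relaxed dynamic programming [20], this proves that $\tilde F$ is stable and that $X(\tilde K)\preceq\hat P/(1-\delta)\preceq(1+\epsilon)P$.

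**Step 4: ranks.** Write $\rho(M)=\operatorname{rank}M[C,C^c]$ for any matrix partitioned by agents. Block multiplication gives $\rho(MM')\le\rho(M)+\rho(M')$.

If $M$ is invertible with square diagonal blocks, then $\rho(M^{-1})=\rho(M)$. To see this, note that the kernel of $M[C,C^c]$ consists of the vectors $v$ such that $v$ and $Mv$ are both supported on $C^c$. The matrix $M$ maps this kernel bijectively onto the corresponding kernel for $M^{-1}$.

The nonzero blocks of $A[C,C^c]$ lie in $\nu(C)$ block rows and columns, so $\rho(A)\le n\nu(C)$. The same holds for $A^\top$ and $Q$.

Let $\mathbf M$ be the matrix of the system in Step 1. Each agent owns $2n(k+2)$ equations and as many unknowns. In each of the $k+1$ steps, agents are coupled only through $A$, $Q$ and $A^\top$. Hence $\rho(\mathbf M)\le3(k+1)n\nu(C)$.

Since $\hat P[C,C^c]$ is a submatrix of $\mathbf M^{-1}[C,C^c]$, the same bound holds for $\rho(\hat P)$. Finally, $B$, $R$ and $G$ are block diagonal, so $\rho(\tilde K)\le\rho(\hat P)+\rho(A)\le(3k+4)n\nu(C)$. ∎

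## D Proof of Theorem 2

Let $\tilde K$ be the gain of Lemma 1, and put $\varrho=(3k+4)n$. Each child cluster has between one third and two thirds of the agents of its parent. So the cluster tree has height at most $h$.

Every edge leaving a cluster $C$ is cut when some strict ancestor of $C$ is split. Therefore

$$\operatorname{rank}\tilde K[C,C^c]\le r_C:=\varrho\sum_{D\supsetneq C}s(D),$$

where the sum is over clusters.

**Depth and links.** Apply step 3 of Algorithm 1 to any leader sets with $|\Lambda_C|\le r_C$. If $j\in\mathcal A_i$, then $j$ is a leader of $C_i$, so $C_j$ is a strict ancestor of $C_i$. Hence the ADG is acyclic and has depth at most $h$.

An agent that is never a leader has one link. An agent that first becomes a leader in $C$ reads only agents in the parent of $C$, so it has at most $6|C|$ links. The total is at most

$$N+6\sum_Cr_C|C|=N+6\varrho\sum_Ds(D)\sum_{C\subsetneq D}|C|\le N+6\varrho h\sum_Ds(D)|D|. \tag{9}$$

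Here $D$ ranges over the clusters that are split. They lie on at most $h$ levels, and the clusters on one level are disjoint. The last sum is therefore at most $h\sigma(\mathcal G)$, and the total is at most $E$.

**Statement 1.** For each $C$, consider the bases of the row space of $\tilde K[C,C^c]$ that consist of its own rows. Choose one of maximal volume. Replacing a basis row by another row multiplies the volume by the absolute value of the corresponding coefficient. So every row is a combination of the basis with coefficients in $[-1,1]$.

Let $\Lambda_C$ be the set of agents that own the basis rows. Then $|\Lambda_C|\le r_C$, and Algorithm 1 realizes $\tilde K$ exactly with $\|L\|_{\max}\le1$.

**Statement 2.** Let $\Lambda_C$ consist of the first $\min(r_C,|C|)$ agents of $C$. We show that $\tilde K$ lies in the closure of the resulting set $\mathcal M$. This suffices, because $J_0$ is continuous at stabilizing gains.

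For each cluster $C\ne\mathcal V$, choose a matrix $\Psi_C$ with $r_C$ columns whose range is that of $\tilde K[C,C^c]$. There are matrices $\Xi_C$ such that

$$\Psi_C=\Xi_C\ \text{ if } |C|=1,\qquad\Psi_C=\operatorname{diag}(\Psi_{C'},\Psi_{C''})\,\Xi_C\ \text{ if } C \text{ has children } C',C''.$$

There are also matrices $\Omega_C$ such that $\tilde K[C,\bar C]=\Psi_C\Omega_C$, where $\bar C$ is the sibling of $C$.

Keep all $\Omega_C$ and all diagonal blocks of $\tilde K$ fixed, and let the $\Xi_C$ vary. These formulas define a gain $\tilde K(\Xi)$ that depends polynomially on $\Xi$. The set $C^c$ is the union of the siblings of $C$ and of its ancestors. Hence $\tilde K(\Xi)[C,C^c]$ always has $\Psi_C(\Xi)$ as a left factor.

We claim that for generic $\Xi$, any set of at most $r_C$ rows of $\Psi_C(\Xi)$ is independent. This is clear for singletons. For other clusters, $r_{C'},r_{C''}\ge r_C$, so by induction the chosen rows of $\operatorname{diag}(\Psi_{C'},\Psi_{C''})$ are independent. They remain independent after multiplication by a generic $\Xi_C$.

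Either $\Lambda_C=C$, or $\Lambda_C$ owns at least $r_C$ rows. In both cases, for generic $\Xi$ its rows span the row space of $\Psi_C(\Xi)$. By (4), $\tilde K(\Xi)\in\mathcal M$. Generic values of $\Xi$ are dense, so $\tilde K$ lies in the closure of $\mathcal M$. ∎

## E Proof of Theorem 3

Let $\mathcal H(\mathcal G)$ be the space of real $N\times N$ matrices with $H_{ij}=0$ whenever $i\ne j$ are not adjacent. Let $\mu(U,T)$ be the least size of a vertex set that meets every path between $U$ and $T$, including paths of length zero.

The following lemma is standard; compare [14].

**Lemma 2.** *For almost every $H\in\mathcal H(\mathcal G)$, we have $\operatorname{rank}H^{-1}[U,T]=\mu(U,T)$ for all $U,T$.*

*Proof.* By Menger's theorem, there are $\mu(U,T)$ disjoint paths from $T$ to $U$. Let $H$ have unit diagonal, $H_{v'v}=-1$ for each step $v\to v'$ of these paths, and no other nonzero entries. Then $H^{-1}[U,T]$ contains an identity matrix of order $\mu(U,T)$. The corresponding minor is thus nonzero for almost every $H$.

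Conversely, let $Z$ be a minimum separating set. Let $D$ be the union of the components of $\mathcal G-Z$ that meet $U$, so that $D\cap T=\emptyset$. If $Hy$ is supported on $T$, then $H[D,D]y_D=-H[D,Z]y_Z$. For almost every $H$, the matrix $H[D,D]$ is invertible. Then $y_U$ is a linear function of $y_Z$, and the rank is at most $|Z|$. ∎

We now encode the inversion of $H$ in a control problem. Let $H\in\mathcal H(\mathcal G)$ be invertible and let $\theta\ge1$. The plant $\Pi(H,\theta)$ has states $\xi,\xi',\omega,e\in\mathbb R^N$ and dynamics

$$\xi(t+1)=0,\quad\xi'(t+1)=\xi(t),\quad\omega(t+1)=u(t),\quad e(t+1)=H\omega(t)+\xi'(t).$$

Its weights are $Q=\operatorname{diag}(I,I,I,\theta I)$, $R=I$ and $\Sigma=\operatorname{diag}(I,I/\theta,I/\theta,I/\theta)$. This is a plant on $\mathcal G$ with $n=4$ and $m=1$.

The input $u(t)$ enters the cost only through $2\|u(t)\|^2+\theta\|Hu(t)+\xi(t)\|^2$. So the optimal input is a function of $\xi(t)$ alone, and $F^3=0$.

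Write $K_\xi$ and $\tilde K_\xi=(I-L)^{-1}K_\xi$ for the columns of $K$ and $\tilde K$ that act on $\xi$.

**Lemma 3.** *Let $\mathcal C$ be a set of gains such that $H^{-1}$ is not in the closure of $\{\tilde K_\xi:\tilde K\in\mathcal C\}$. For any $\gamma$ and all large $\theta$, every gain in $\mathcal C$ has cost greater than $\gamma J_*$ on $\Pi(H,\theta)$.*

*Proof.* The feedback $u=-H^{-1}\xi$ gives $e(t)=0$ for $t\ge2$. By the choice of $\Sigma$, its cost is bounded uniformly in $\theta$. Hence so is $J_*$.

For any gain, $e(2)=Hu(0)+\xi(0)$, so $J_0(\tilde K)\ge\theta\|I-H\tilde K_\xi\|^2$. This norm is bounded away from zero on $\mathcal C$. ∎

**Lemma 4.** *Let $H\in\mathcal H(\mathcal G[W])$ satisfy Lemma 2. Suppose a scalar ADP on the agents of $W$ induces $H^{-1}$. Then at least $s(W)$ agents each sense more than $|W|/3$ agents.*

*Proof.* Call such agents *heavy*, and suppose there are fewer than $s(W)$ of them. For $|Z|<s(W)$, let $D(Z)$ be the large component given by Fact 1.

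Process the agents in a topological order of the ADG. For the set $U$ of processed agents, we maintain a set $Z$ with two properties: $D(Z)\cap U=\emptyset$, and $|Z|$ is at most the number of heavy agents in $U$. Initially both sets are empty. Let $i$ be the next agent.

If $i$ is heavy, add it to $Z$. The new large component meets the old one, so it is contained in $D(Z)\setminus\{i\}$.

If $i$ is not heavy, put $T=D(Z)\setminus\mathcal S_i$. Then $|T|>|W|/3$, and $Z$ separates $U$ from $T$. By (4) and Lemma 2,

$$\mu(U\cup\{i\},T)=\mu(U,T)\le|Z|.$$

Replace $Z$ by a minimum set $Z'$ that separates $U\cup\{i\}$ from $T$. The component $D(Z')$ has more than $2|W|/3$ vertices, so it meets $T$. It therefore misses $U\cup\{i\}$.

At the end $U=W$, and the nonempty set $D(Z)$ is disjoint from $W$. This is a contradiction. ∎

**Statement 1.** Let the sets $W_p$ attain $\sigma(\mathcal G)$. Let $H$ be block diagonal, with a block $H_p$ satisfying Lemma 2 on each $\mathcal G[W_p]$ and the identity elsewhere.

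Suppose $(I-L)H^{-1}=K_\xi$. Then $(I-L[W_p,W_p])H_p^{-1}=K_\xi[W_p,W_p]$ for each $p$. By Lemma 4, the architecture has at least $\sum_ps(W_p)|W_p|/3=\sigma(\mathcal G)/3$ sensing links.

Let $\mathcal C$ be the set of gains induced with $\|L\|_{\max}\le\Gamma$ and fewer than $\sigma(\mathcal G)/3$ sensing links. Suppose $\tilde K_\xi\to H^{-1}$ along a sequence in $\mathcal C$. Along a subsequence, the architecture is constant and $L$ converges. Then $K_\xi=(I-L)\tilde K_\xi$ also converges, and the limit contradicts the previous paragraph. Lemma 3 now applies.

**Statement 2.** By connectivity and Lemma 2, some $H\in\mathcal H(\mathcal G)$ has an inverse with no zero entry. A state feedback that misses a link has a zero entry in $\tilde K_\xi$. Apply Lemma 3 to the set of these gains. ∎

## F Proof of Theorem 4

### F.1 The upper bound

We use Frederickson's division theorem [21], which holds with an absolute constant $c\ge1$. For $1\le\beta\le N$, a planar graph on $N$ vertices is a union of at most $cN/\beta$ subgraphs. Each has at most $c\beta$ vertices and shares at most $c\sqrt\beta$ of them with the other subgraphs.

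Put $\varrho=(3k+4)n$ and $\beta=(2c^3\varrho N)^{2/3}$. If $\beta>N$, full sensing uses $N^2<\beta^2$ links, and we are done.

Otherwise, assign each vertex to one subgraph that contains it. This partitions $\mathcal V$ into regions $W_1,\dots,W_q$ with $q\le cN/\beta$ and $|W_p|\le c\beta$. Every edge leaving $W_p$ touches a shared vertex of the $p$th subgraph, so $\nu(W_p)\le c\sqrt\beta$.

Take $\tilde K$ from Lemma 1, and let $v=-\tilde Kx$ be the target input. Both $\tilde K[W_p,W_p^c]$ and $\tilde K[W_p^c,W_p]$ have rank at most $r=\lceil c\varrho\sqrt\beta\rceil$. These two rank bounds have the following consequences.

- Each region has a set $\Lambda_p$ of at most $r$ leaders, such that $v_{W_p}$ is a linear function of $x_{W_p}$ and $v_{\Lambda_p}$.
- Each region has a *message* $z_p\in\mathbb R^r$, linear in $x_{W_p}$. The targets outside $W_p$ depend on $x_{W_p}$ only through $z_p$.

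Let $W_1$ be the largest region. By the choice of $\beta$,

$$|W_1|\ge\beta/c=2c^2\varrho N/\sqrt\beta\ge qr .$$

We can therefore assign the $(q-1)r$ coordinates of $z_2,\dots,z_q$ to distinct agents of $W_1\setminus\Lambda_1$. For $\eta>0$, let the agents act in four stages.

1. The agents of $\Lambda_1$ sense all states and play their targets.
2. The other agents of $W_1$ sense $W_1$, read the actions of $\Lambda_1$, and compute their targets. An agent assigned a coordinate of $z_p$ also senses $W_p$. It plays its target with $\eta$ times that coordinate added to the first component. Unassigned agents play their targets.
3. For $p\ge2$, each agent of $\Lambda_p$ senses $W_1\cup W_p$ and reads all actions in $W_1$. It computes $z_1$ and $v_{W_1}$, and recovers $z_2,\dots,z_q$ from $(u_{W_1}-v_{W_1})/\eta$. It then plays its target.
4. For $p\ge2$, the remaining agents of $W_p$ follow Algorithm 1 on a cluster tree with root $W_p$ and root leaders $\Lambda_p$. Complements are still taken in $\mathcal V$. These agents read only signals in $W_p$, and they play their targets.

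This is an ADP of depth $O(\log N)$ whose architecture does not depend on $\eta$. Its gain tends to $\tilde K$ as $\eta\to0$, so the gap is at most $\epsilon$.

Stage 1 uses at most $rN$ links. Stages 2 and 3 each involve at most $|W_1|\le c\beta$ agents, with $O(\beta)$ links each.

In stage 4, we have $s(D)\le\sqrt{8|D|}$, and cluster sizes decrease geometrically. So every cluster has $\nu(C)=O(\sqrt\beta)$ and needs $O(r)$ leaders. Counting as in (9) gives $O(rN\log N)$ links.

The total is $O(\beta^2+rN\log N)=O((\varrho N)^{4/3}\log N)$. ∎

### F.2 The lower bound

Put $\ell=\lfloor w^{2/3}/2\rfloor\ge1$. Since $N=4w^2$, we have $\ell w^2/2\ge w^{8/3}/8\ge N^{4/3}/60$.

Fix an architecture with fewer than $\ell w^2/2$ sensing links. We show that, for almost every $H\in\mathcal H(\mathcal G)$, the matrix $H^{-1}$ is not a limit of matrices $\tilde K_\xi$ induced on it. There are finitely many architectures, so one $H$ works for all of them. Lemma 3 then completes the proof.

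**Step 1: a submatrix with few parameters.** Let $U$ be the first $2\ell^2$ agents in a topological order of the ADG. By symmetry, assume that the set $U_0$ of those in the left half of the grid has $|U_0|\ge\ell^2$.

Take $q=\lfloor2w/\ell\rfloor$ disjoint strips of $\ell$ consecutive rows. Call the intersection of a strip with a column a *segment*. In each segment of the right half, choose an agent that is sensed by the fewest agents. The chosen set $T$ has $qw$ elements, and fewer than $w^2/2$ sensing links start in $T$.

Agents in $U$ read only actions in $U$. So, for any matrix $\Theta$ of size $\ell\times|U|$,

$$\Theta\tilde K_\xi[U,T]=D\,K_\xi[U,T],\qquad D=\Theta(I-L[U,U])^{-1}.$$

The right side is a polynomial function of the entries of $D$ and the permitted entries of $K_\xi[U,T]$. There are fewer than $2\ell^3+w^2/2<w^2$ such variables, while the product has $\ell qw\ge w^2$ entries. These entries are therefore algebraically dependent. There is a nonzero polynomial $f$ with $f(\Theta\tilde K_\xi[U,T])=0$ for all $\Theta$ and all induced gains.

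It remains to find one pair $(\Theta,H)$ with $f(\Theta H^{-1}[U,T])\ne0$. For this $\Theta$, the expression is then a nonzero rational function of $H$, which proves the claim.

**Step 2: the left half.** In the left half of the grid, no set $Z$ of fewer than $\ell$ vertices separates $U_0$ from a segment. Indeed, the connected set of Fact 2 misses fewer than $\ell^2$ vertices, so it meets $U_0$. It also contains one of the $\ell$ rows of the segment.

Choose a matrix $H_0$ on the left half that satisfies Lemma 2. Choose a generic $\Theta$ whose columns outside $U_0$ vanish. For $v$ in the left half, let $y_v\in\mathbb R^\ell$ be column $v$ of $\Theta[\,\cdot\,,U_0]\,H_0^{-1}[U_0,\cdot\,]$. On each segment of the left half, the vectors $y_v$ form a basis of $\mathbb R^\ell$.

**Step 3: the right half.** Extend $H_0$ to $H$ by adding the remaining vertices one at a time. For a new vertex $v$, set $H_{vv}=1$, and allow $H_{v'v}\ne0$ only for neighbors $v'$ already present. Set all other new entries to zero. Then $H$ is block triangular and invertible. The columns of $\Theta H^{-1}[U,\cdot\,]$ agree with $y_v$ on the left half, and on the right half they satisfy

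$$y_v=-\sum_{v'\ne v}H_{v'v}\,y_{v'}.$$

We may therefore make $y_v$ any linear combination of the vectors at its earlier neighbors.

Proceed through each strip from left to right. Suppose the previous segment carries a basis $y_1,\dots,y_\ell$, and the agent of $T$ in the new segment has position $p$. Let $z=\sum_ac_ay_a$ be any vector with all $c_a\ne0$. Assign to the new segment the vectors

$$y_a'=\sum_{a'\le a}c_{a'}y_{a'}\ \ (a<p),\qquad y_a'=\sum_{a'\ge a}c_{a'}y_{a'}\ \ (a>p),\qquad y_p'=z .$$

This is possible if the vertices are added from both ends of the segment toward $p$. The new vectors again form a basis.

Each column of $\Theta H^{-1}[U,T]$ can thus be chosen, in turn, anywhere outside finitely many hyperplanes. The attainable matrices are dense, so $f$ is nonzero at one of them. ∎

## G Proof of Theorem 5

**Upper bound.** Since $Q\succeq I$ and $P\preceq Q+I$, we have $\kappa\le2$. By Proposition 2, $k_\epsilon\le k$ for $\epsilon=8e^{-k/2}$ and $k\ge5$. Apply Theorem 2 with $\sigma(\mathcal G)=N$ and the largest $k$ such that $1+6(3k+4)h^2\le d$.

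**Lower bound.** For a leaf $i$, let $q_i=Q_{ii}=2+(i-1)/N\in(2,3)$. Put $\phi(t)=[(Q+tI)^{-1}]_{11}$. Since $Q_{11}=N$, we have $\phi(t)\ge1/(N+t)$. For distinct leaves $i$ and $j$,

$$[(Q+tI)^{-1}]_{1j}=\frac{\phi(t)}{q_j+t},\qquad[(Q+tI)^{-1}]_{ij}=\frac{\phi(t)}{(q_i+t)(q_j+t)} .$$

Let $U\ni1$ and $T$ be disjoint sets of size $r$. We claim that the least singular value of $F[U,T]$ is at least $N^{-O(r)}$.

Given a nonzero $y\in\mathbb R^U$, define a polynomial $p$ of degree less than $r$, and then a vector $z\in\mathbb R^T$, by

$$y_1+\sum_{i\in U\setminus\{1\}}\frac{y_i}{q_i+t}=\frac{p(t)}{\prod_{i\in U\setminus\{1\}}(q_i+t)},\qquad\sum_{j\in T}\frac{z_j}{q_j+t}=\frac{p(t)}{\prod_{j\in T}(q_j+t)} .$$

Formula (5) holds for this plant. In the resulting integral for $y^\top F[U,T]z$, the integrand is $p(t)^2$ times a nonnegative function. Let $\|p\|^2=\int_1^3p(t)^2dt$. Since $\varpi\ge1/4$ on $[1,3]$,

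$$y^\top F[U,T]z\ge\frac{\|p\|^2}{4(N+3)\,6^{2r}} .$$

Expand $p$ in the Legendre polynomials of $[1,3]$. This shows that its coefficients, and its values on $[-3,-2]$, are at most $e^{O(r)}\|p\|$ in absolute value.

The number $y_1$ is the coefficient of $t^{r-1}$ in $p$. The other entries of $y$ and $z$ are residues at the points $-q_i$, which are at least $1/N$ apart. Hence $\|y\|,\|z\|\le N^{O(r)}\|p\|$. It follows that

$$\|F[U,T]^\top y\|\ge\frac{y^\top F[U,T]z}{\|z\|}\ge N^{-O(r)}\|y\|,$$

which proves the claim.

Now take an architecture with at most $dN$ links. Among the first $2d$ leaves in a topological order, some leaf $i$ senses at most $N/2$ agents. Let $U$ consist of the center, the leaf $i$ and the leaves before $i$. Then $r=|U|\le2d+1\le N/4$, so there is a set $T$ of size $r$ disjoint from $U\cup\mathcal S_i$.

Since $\mathcal A_i\subseteq U\setminus\{i\}$, condition (4) makes $\tilde K[U,T]$ singular for every $\tilde K\in\mathcal M$. On the other hand, $\tilde K_*[U,T]=-F[U,T]$. Thus $\|\tilde K-\tilde K_*\|\ge N^{-O(d)}$. Inequality (3) and $J_*\le\operatorname{Tr}(Q+I)\le5N$ give $g(d)\ge N^{-O(d)}$. ∎
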